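\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1.15in]{geometry}

\newcommand{\norm}[1]{\|{#1}\|_2}
\newcommand{\normf}[1]{\|{#1}\|_F}
\newcommand{\E}{{\mathbb E}}
\newcommand{\Em}{{\mathbb E}_m}
\newcommand{\PP}{{\mathbb P}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\Rnr}{{\mathbb R}^{n\times r}}
\newcommand{\T}{\top}
\newcommand{\1}{{\mathbf 1}}
\newcommand{\tr}{{\rm tr}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\begin{document}
\title[Convergence of Exponential-type Gradient Descent]{A Short Proof and a Correction of the Convergence Theorem for Exponential-type Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

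\begin{abstract}
We study the exponential-type gradient descent of Huang and Xu, which recovers a matrix $X\in\Rnr$ from $m$ Gaussian measurements $y_i=\norm{X^\T a_i}^2$. Their main theorem asserts local linear convergence with a step size independent of $n$. We show that it is false as stated, and we give a short proof of its sharp form. The asserted radius, rate and probability are all correct if the step size $\mu$ also satisfies $\mu n^2d^2\le cm$, where $d$ is the current error, and this condition is necessary up to the constant. If very large residuals are discarded, the same proof gives the whole of the original assertion, dimension-free step size included. In both cases the logarithmic factor in the number of measurements is removed.
\end{abstract}
\maketitle

\section{Introduction}
\subsection{Problem setup}
Suppose that a matrix $X\in\Rnr$ of rank $r$ is observed through
\[
y_i=\norm{X^\T a_i}^2,\qquad i=1,\ldots,m,
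\]
where the $a_i$ are independent $\mathcal N(0,I_n)$ vectors. The data depend only on $XX^\T$, so the error of an estimate $U\in\Rnr$ is measured by
\[
d(U):=\min_{O^\T O=I_r}\normf{U-XO}.
\]
Let $\sigma_1\ge\cdots\ge\sigma_r$ be the positive eigenvalues of $XX^\T$, let $\kappa=\sigma_1/\sigma_r$, and let $\bar y$ be the average of the $y_i$. For a fixed $\alpha\ge20$, Huang and Xu \cite{HX} improve a spectral estimate $U_0$ by the iteration
\begin{equation}\label{eq:orig}
U_{k+1}=U_k-\frac{\mu}{m}\sum_{i=1}^m e^{-y_i/(\alpha\bar y)}\big(\norm{U_k^\T a_i}^2-y_i\big)a_ia_i^\T U_k .
\end{equation}
Their main theorem \cite[Theorem 4.2]{HX} asserts that if
\begin{equation}\label{eq:hyp}
m\ge c_0\frac{\normf X^4}{\sigma_r^2}\,nr\log\frac{c_1r\normf X^2}{\sigma_r},\qquad
d(U_k)\le\sqrt{\frac{\sigma_r}{8}},\qquad
\mu\le\mu_*:=\frac{\sigma_r^3}{c_2\sigma_1\normf X^6},
\end{equation}
then, with probability at least $1-Ce^{-cn}$,
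\begin{equation}\label{eq:rate}
d(U_{k+1})\le\Big(1-\frac{2\mu\sigma_r}{7}\Big)^{1/2}d(U_k).
\end{equation}
Our goal is to determine when \eqref{eq:rate} holds and to prove it simply. All numbering and comments concerning \cite{HX} refer to its arXiv version.

\subsection{Related work}
\subsubsection{Low rank matrix recovery}
Kueng, Rauhut and Terstiege \cite{KRT} showed that nuclear norm minimization succeeds with $O(nr)$ measurements. They use the small-ball method of Koltchinskii and Mendelson \cite{KM}, and our Lemma~\ref{le:lower} is a weighted variant of that argument. Unweighted gradient descent was studied by Sanghavi, Ward and White \cite{SWW}, and by Li, Ma, Chen and Chi \cite{LMCC}, whose leave-one-out analysis uses $O(nr^4\log n)$ measurements for bounded $\kappa$. A recent analysis of Cheng \cite{Cheng} controls the measurement map on all symmetric matrices and uses many more measurements. Under the restricted isometry property, Tu et al.\ \cite{Tu} compare both the descent term and the norm of the gradient with the residual $UU^\T-XX^\T$. We borrow this plan, but work with the empirical residual.

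\subsubsection{Phase retrieval}
For $r=1$, the pattern of a spectral start followed by a one-step contraction is that of Wirtinger flow, due to Cand\`es, Li and Soltanolkotabi \cite{WF}. Chen and Cand\`es \cite{TWF} reached $m=O(n)$ by truncating the spectral matrix and discarding large residuals. The cutoff in Section 3 is a simple form of their idea; see also \cite{LCW}. Lower isometry bounds take the place of restricted isometry in the landscape analyses of Sun, Qu and Wright \cite{SQW} and McRae \cite{McRae}. The latter is the closest to our proof in spirit, as it needs only a uniform lower bound and an upper bound at the true signal. It is also known that a direction aligned with one $a_i$ destroys upper isometry when $m\ll n^2$ (see \cite[Section 1.1]{McRae}), and Liu, Wang and Wu \cite{LWW} use such directions to disprove local convexity. Example~\ref{ex:sharp} rests on the same observation.

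\subsection{Our contribution}
The assertion that \eqref{eq:hyp} implies \eqref{eq:rate} is false, so it cannot be proved as printed. The proofs of Corollary 7.5 and Proposition 5.4 in \cite{HX} use the inequality $a_i^\T XX^\T a_i\ge\sigma_r\norm{a_i}^2$, which is invalid for $r<n$ because $XX^\T$ is singular. We know of no other proof and of no earlier correction. We prove the following, with $m\ge C\alpha\sigma_r^{-2}\normf X^4nr$ and with the radius, rate and probability of \cite{HX}.
\begin{itemize}
\item For the iteration \eqref{eq:orig}, the assertion holds if also $\mu n^2d(U_k)^2\le cm$. This condition is necessary, up to the constant, for a bound that is uniform in $U_k$. Without it, the assertion fails even for one fixed $U_k$, and even for the spectral estimate $U_0$.
\item If the terms of \eqref{eq:orig} with residual above $100\bar y$ are omitted, the assertion holds with no further condition. In fact any $\mu\le c/(\alpha\normf X^2)$ is allowed.
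\end{itemize}
We also correct and prove the initialization theorem of \cite{HX}.

The proof is short because it never bounds the weighted loss from above. The inequality $2R(R-p)\ge R^2-p^2$ shows that a step gains the loss, up to a quadratic form in the error. One application of Cauchy--Schwarz shows that the step spends only a small fraction of the same loss. What remains is a \emph{lower} bound on a sum of squares, for which large terms can simply be dropped. This dispenses with the sharp upper bound on quartic terms (where the error in \cite{HX} lies), the four-term splitting of the gradient, the covering argument for a quartic function, and the evaluation of exponentially weighted Gaussian integrals. No result of \cite{HX} is used.

\subsection{Organization}
Section 2 collects the probabilistic tools, and Section 3 describes the algorithm. The results are stated in Section 4, and the convergence theorem is deduced from three estimates in Section 5. Section 6 contains the counterexamples. The Appendix treats the initialization and verifies the three estimates.

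\section{Preliminaries}
\subsection{Notations}
The letters $C,c$ denote positive absolute constants that may change from line to line. ``With high probability'' means with probability at least $1-Ce^{-cn}$. Our statements are invariant under $(X,U,\mu)\mapsto(tX,tU,\mu/t^2)$. We therefore \emph{take $\normf X=1$ in Sections 2, 5, 6 and 7}.

Let $a\sim\mathcal N(0,I_n)$, $g\sim\mathcal N(0,1)$ and $y=\norm{X^\T a}^2$. For a function $F$ of $a$, we write $\E F$ for its mean over $a$ alone, $\|F\|_{L^k}=(\E|F|^k)^{1/k}$, and
\[
\Em F:=\frac1m\sum_{i=1}^mF(a_i).
\]
Expectation over the sample is denoted by $\mathbf E$. If $\normf V=1$, then $\norm{V^\T a}^2$ is a convex combination of squares $(a^\T v)^2$ with $\norm v=1$. Hence Jensen's inequality gives
\begin{equation}\label{eq:mom}
\E\norm{V^\T a}^{2k}\le\E g^{2k}=(2k-1)!!\le2^kk!,\qquad \E e^{y/4}\le\sqrt2 .
\end{equation}
We also use the identity, valid for symmetric $M$,
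\begin{equation}\label{eq:second}
\E(a^\T Ma)^2=(\tr M)^2+2\normf M^2 .
\end{equation}

\subsection{Lemmas}
We begin with four textbook facts.
\begin{itemize}
\item[(F1)] \emph{Bernstein's inequality} \cite[Theorem 2.10]{BLM}. If $\E|F|^k\le\frac12k!\,\nu B^{k-2}$ for all integers $k\ge2$, then $|\Em F-\E F|\le\sqrt{2\nu t/m}+Bt/m$ with probability at least $1-2e^{-t}$.
\item[(F2)] \emph{Symmetrization, contraction and bounded differences} \cite[Chapters 6 and 11]{BLM}. Let $\psi(a,t)\in[0,B]$ be $\ell$-Lipschitz in $t$ with $\psi(a,0)=0$, and let the $\varepsilon_i$ be independent random signs. For a separable class $\mathcal F$ of functions, with probability at least $1-e^{-2m\eta^2/B^2}$,
\[
\sup_{F\in\mathcal F}(\E-\Em)\,\psi(a,F(a))\le 2\ell\,\mathbf E\sup_{F\in\mathcal F}\frac1m\sum_{i=1}^m\varepsilon_iF(a_i)+\eta .
\]
\item[(F3)] \emph{Covariance estimation, symmetrized} \cite[Theorem 4.7.1 and Lemma 6.4.2]{V}. If $m\ge n$, then $\mathbf E\norm{\frac1m\sum_i\varepsilon_ia_ia_i^\T}\le C\sqrt{n/m}$.
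\item[(F4)] \emph{Chevet's inequality} \cite[Section 8.7]{V}. The matrix $A$ with rows $a_i^\T$ satisfies $\mathbf E\|A\|_{\ell_2\to\ell_s}\le C(m^{1/s}+\sqrt n)$ for $s=2,4$.
\end{itemize}
By (F1) and \eqref{eq:mom}, if $m\ge Cn$, then with probability at least $1-2e^{-n}$,
\begin{equation}\label{eq:ybar}
0.99\le\bar y\le1.01 .
\end{equation}
The norm in (F4) is a $1$-Lipschitz function of $A$. By Gaussian concentration it exceeds its mean by at most $\sqrt n$ with high probability. Jensen's inequality then gives, for all matrices $V$ with $n$ rows,
\begin{equation}\label{eq:chevet}
\Em\norm{V^\T a}^2\le C\Big(1+\frac nm\Big)\normf V^2,\qquad
\Em\norm{V^\T a}^4\le C\Big(1+\frac{n^2}m\Big)\normf V^4 .
\end{equation}

The first lemma is the usual covariance estimate. It serves both stages of the algorithm.

\begin{lemma}\label{le:cov}
Let $b=b(a)\in\R^s$ be a fixed function with $\norm b^2\le\min\{y,B\}$, and let $\delta>0$. If $m\ge Cns(\delta^{-2}+B\delta^{-1})$, then with probability at least $1-2e^{-n}$,
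\[
\big|(\Em-\E)(a^\T Vb)^2\big|\le\delta\normf V^2\qquad\text{for all }V\in\R^{n\times s}.
\]
\end{lemma}
\begin{proof}
For $\normf V=1$ and $k\ge2$, H\"older's inequality and \eqref{eq:mom} give
\[
\E(a^\T Vb)^{2k}\le B^{k-2}\,\E\big[y^2\norm{V^\T a}^{2k}\big]\le B^{k-2}2^{k+2}(k+2)!\le Ck!\,(4B)^{k-2}.
\]
Apply (F1) with $t=4ns$ at each point of a $1/4$-net of the unit sphere with at most $9^{ns}$ points. With the stated probability, all these deviations are at most $\delta/2$. The deviation is a quadratic form in $V$, so its largest modulus on the sphere is at most twice that on the net.
\end{proof}

The second lemma is the lower bound on which the proof rests.

\begin{lemma}\label{le:lower}
If $m\ge Cnr$, then with high probability every function $F=a^\T Ma$, with $M$ symmetric of rank at most $2r$, satisfies
\[
\Em\Big[e^{-y/19.8}\,F^2\,\1_{\{|F|\le50\|F\|_{L^2}\}}\Big]\ge0.7\,\E F^2 .
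\]
\end{lemma}
\begin{proof}
Normalize $\E F^2=1$. By \eqref{eq:second}, the nuclear norm of $M$ is at most $\sqrt{2r}\normf M\le\sqrt r$. We first check that
\begin{equation}\label{eq:two}
\E F^4\le25,\qquad \E[yF^2]\le5.5 .
\end{equation}
Diagonalizing $M$ gives $F_0:=F-\E F=\sum_j\lambda_j(g_j^2-1)$ with independent standard normal $g_j$. Thus $\E F_0^4=12(\sum\lambda_j^2)^2+48\sum\lambda_j^4\le15(\E F_0^2)^2$, and $\|F\|_{L^4}\le|\E F|+2\|F_0\|_{L^2}\le\sqrt5$. For the second bound, by convex combination we may replace $y$ with $g^2$, where $g=a^\T v$ and $\norm v=1$. Given the component of $a$ orthogonal to $v$, we have $F=b_0+b_1g+b_2g^2$, and the conditional mean of $(5.5-g^2)F^2$ is
\[
4.5b_0^2+5b_0b_2+1.5b_2^2+2.5b_1^2\ge0 .
\]

Now put $\psi(a,t)=e^{-y/19.8}\,t^2(1-t^2/2500)_+$. This function lies in $[0,625]$ and is $100$-Lipschitz in $t$, and $\psi(a,F)$ is at most the function averaged in the lemma. By \eqref{eq:two},
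\[
\E\psi(a,F)\ge\E\Big[F^2-\frac{yF^2}{19.8}-\frac{F^4}{2500}\Big]>0.71 .
\]
By (F2), the nuclear norm bound and (F3), with probability at least $1-e^{-cm}$,
\[
\sup_F(\E-\Em)\psi(a,F)\le200\sqrt r\;\mathbf E\Big\|\frac1m\sum_{i=1}^m\varepsilon_ia_ia_i^\T\Big\|_2+0.005\le0.01 .\qedhere
\]
\end{proof}

\section{Exponential-type Gradient Descent Algorithm}
\subsection{Spectral Initialization}
The first stage is Algorithm 1 of \cite{HX}. Let $r<n$ and $\alpha_y>0$. Let $\lambda_1\ge\cdots\ge\lambda_n$ be the eigenvalues of
\[
Y=\Em\big[y\,\1_{\{y\le\alpha_y\bar y\}}\,aa^\T\big],
\]
with orthonormal eigenvectors $v_1,\ldots,v_n$. The initial guess $U_0$ has columns $\sqrt{(\lambda_j-\lambda_{r+1})/2}\;v_j$ for $j=1,\ldots,r$.

\subsection{Exponential-type Gradient Descent}
Fix $\alpha\ge20$ and $\tau\in[100,\infty]$. To each $U\in\Rnr$ we attach a residual, a weight and a gradient:
\[
R=\norm{U^\T a}^2-y,\qquad w=e^{-y/(\alpha\bar y)}\,\1_{\{R\le\tau\bar y\}},\qquad G(U)=\Em\big[wR\,aa^\T U\big].
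\]
The second stage is
\begin{equation}\label{eq:step}
U_{k+1}=U_k-\mu G(U_k),\qquad k=0,1,\ldots
\end{equation}
\emph{For $\tau=\infty$ this is exactly the iteration \eqref{eq:orig} of Huang and Xu.} The exponential factor controls $\norm{X^\T a_i}$ but not $\norm{U^\T a_i}$. A finite $\tau$ controls the latter as well.

\section{Main results}
We first state the guarantee for the initial guess.

\begin{theorem}\label{th:init}
Put $\theta=\sqrt r\,\normf X^2/\sigma_r$. If $\alpha_y\ge C\log(2\kappa r)$ and $m\ge Cn(\theta^2+\alpha_y\theta)$, then $d(U_0)\le\sqrt{\sigma_r/8}$ with probability at least $1-6e^{-n}$.
\end{theorem}

Since $\kappa r\le\theta^2$, one can choose $\alpha_y=O(\theta)$. The sample size is then $O(\sigma_r^{-2}\normf X^4nr)$, as in \cite[Theorem 4.1]{HX}. That theorem allows every $\alpha_y\ge C\sqrt{\log(c\kappa r)}$, and Example~\ref{ex:init} shows that this range is too large at both ends.

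Our main result is the convergence theorem.

\begin{theorem}\label{th:main}
Let $\alpha\ge20$, $\tau\in[100,\infty]$ and $m\ge C\alpha\,\sigma_r^{-2}\normf X^4nr$. Put
\[
L(U):=\alpha\normf X^2+\min\Big\{\tau\normf X^2,\ \frac{n^2}{m}\,d(U)^2\Big\}.
\]
With probability at least $1-Ce^{-cn}$, for all $U\in\Rnr$ with $d(U)\le\sqrt{\sigma_r/8}$ and all $0<\mu\le c/L(U)$,
\[
d\big(U-\mu G(U)\big)\le\Big(1-\frac{2\mu\sigma_r}{7}\Big)^{1/2}d(U).
\]
\end{theorem}

Together the two theorems give convergence of the whole algorithm.

\begin{corollary}
Assume the hypotheses of Theorems \ref{th:init} and \ref{th:main}, and let
\[
0<\mu\le c\big/\big(\alpha\normf X^2+\min\{\tau\normf X^2,\ n^2\sigma_r/m\}\big).
\]
With high probability, $d(U_T)\le\epsilon$ whenever $\epsilon>0$ and $T\ge\frac{7}{2\mu\sigma_r}\log\frac{\sigma_r}{8\epsilon^2}$.
\end{corollary}
\begin{proof}
The event in Theorem~\ref{th:main} does not depend on $U$. Induction on $T$ therefore gives $d(U_T)^2\le(1-2\mu\sigma_r/7)^T\sigma_r/8$.
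\end{proof}

\begin{remark}
We compare Theorem~\ref{th:main} with the assertion that \eqref{eq:hyp} implies \eqref{eq:rate}. As in the proofs in \cite{HX}, the constants in \eqref{eq:hyp} are large and may depend on $\alpha$. Note that $\mu_*\le1/(c_2\normf X^2)$.

(i) For $\tau=100$ we have $L(U)\le6\alpha\normf X^2$, and the assertion follows in full.

(ii) For $\tau=\infty$ it follows whenever $\mu n^2d(U_k)^2\le cm$. In particular, it holds exactly as printed if $m\ge n^2\sigma_r^4/(\sigma_1\normf X^6)$, which is automatic for $r>n/2$.

(iii) For $\tau=\infty$ and $r\le n/2$, Example~\ref{ex:sharp} shows that it fails at some $U_k$ with $d(U_k)=t$ as soon as $\mu n^2t^2\ge100m$. Thus, up to constants, Theorem~\ref{th:main} covers all the parameters for which the assertion holds uniformly in $U_k$.
\end{remark}

\section{The proof of the main results}
We have $G(UO)=G(U)O$ for every orthogonal $O$. It is therefore enough to consider matrices $U=X+H$ with $\normf H=d(U)$, which we call \emph{aligned}. For these, first-order optimality gives $\langle H,XS\rangle=0$ for all skew-symmetric $S$, so $X^\T H$ is symmetric. Write
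\[
p=a^\T HX^\T a,\qquad q=\norm{H^\T a}^2,\qquad\text{so that}\qquad R=2p+q .
\]
The next proposition restates Lemma~\ref{le:lower}, Lemma~\ref{le:cov} and \eqref{eq:chevet} in this notation. Its verification is in Section~\ref{se:prop}.

\begin{prop}\label{pr:three}
Under the hypotheses of Theorem~\ref{th:main}, with high probability every aligned $U$ with $\normf H^2\le\sigma_r/8$ satisfies
\begin{itemize}
\item[(a)] $\Em[wR^2]\ge0.7\,\E R^2$,
\item[(b)] $\Em[wp^2]\le\E p^2+0.01\sigma_r\normf H^2$,
\item[(c)] $\normf{G(U)}^2\le CL(U)\,\Em[wR^2]$.
\end{itemize}
\end{prop}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Apply \eqref{eq:second} to the symmetric part of $HX^\T$. Since $X^\T H$ is symmetric,
\[
\E p^2=\big(\tr(X^\T H)\big)^2+\normf{X^\T H}^2+\normf{HX^\T}^2\ge\sigma_r\normf H^2 .
\]
By \eqref{eq:mom}, $\E q^2\le3\normf H^4\le\frac38\E p^2$. The triangle inequality in $L^2$ then yields
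\[
\E R^2\ge\big(2-\sqrt{3/8}\big)^2\,\E p^2\ge1.9\,\E p^2 .
\]
Write $G=G(U)$. Since $a^\T UH^\T a=p+q=R-p$,
\begin{equation}\label{eq:key}
2\langle G,H\rangle=\Em\big[2wR(R-p)\big]\ge\Em[wR^2]-\Em[wp^2].
\end{equation}
If the constant in $\mu\le c/L(U)$ is small enough, (c) gives $\mu\normf G^2\le0.02\,\Em[wR^2]$. By (a) and (b),
\begin{align*}
2\langle G,H\rangle-\mu\normf G^2&\ge0.98\,\Em[wR^2]-\Em[wp^2]\\
&\ge(0.98\cdot0.7\cdot1.9-1.01)\,\E p^2=0.2934\,\E p^2\ge\tfrac27\sigma_r\normf H^2 .
\end{align*}
Hence $d(U-\mu G)^2\le\normf{H-\mu G}^2\le(1-2\mu\sigma_r/7)\normf H^2$.
\end{proof}

\begin{remark}
For one deterministic $U$, the iteration \eqref{eq:orig} and the step size $\mu_*$ can both be kept, at the price of adding $1/m$ to the failure probability. Indeed, let $S=R^2\norm{U^\T a}^2$. Cauchy--Schwarz and \eqref{eq:chevet} give $\normf G^2\le C\,\Em S$. Gaussian polynomials of degree two satisfy $\|R\|_{L^8}\le C\|R\|_{L^2}$ \cite[Chapter 5]{Janson}, so $\|S\|_{L^2}\le C\,\E R^2$. By Chebyshev's inequality, $\Em S\le2\|S\|_{L^2}$ with probability at least $1-1/m$. In view of (a), we then have (c) with $1$ in place of $L(U)$, and the proof above applies.
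\end{remark}

\section{Counterexamples}
This section shows that the statements of \cite{HX} do have to be changed. It is not needed for the proofs of our theorems. Throughout, $\tau=\infty$, and $P$ is the orthogonal projector onto the kernel of $X^\T$. Note that $d(U)\ge\normf{PU}$ for every $U$.

\begin{example}[The step size is sharp]\label{ex:sharp}
Let $r\le n/2$, let $m$ be as in Theorem~\ref{th:main}, and suppose that
\[
0<t\le\sqrt{\sigma_r/8},\qquad \mu\le1/\sigma_r,\qquad \mu n^2t^2\ge100m .
\]
Then with high probability there is a $U$ with $d(U)=t$ and $d(U-\mu G(U))>t$.

To see this, let $j$ minimize $y_j$, so that $w(a_j)\ge e^{-1/20}>0.95$. The vectors $Pa_i$ are independent of the observations, so $\norm{Pa_j}^2\ge n/4$ with high probability. Put $v=Pa_j/\norm{Pa_j}$. Choose a unit vector $z\in\R^r$ with $\norm{Xz}^2=\sigma_r$ and $a_j^\T Xz\ge0$, and let $H=tvz^\T$. Then $U=X+H$ is aligned, $\E p^2=\sigma_rt^2$, and $R(a_j)\ge q(a_j)\ge t^2n/4$. By \eqref{eq:key} and Proposition~\ref{pr:three}(b),
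\[
2\mu\langle G,H\rangle\ge0.95\,\frac{\mu t^4n^2}{16m}-1.01\mu\sigma_rt^2>4t^2 .
\]
Thus $\langle P(U-\mu G),H\rangle=t^2-\mu\langle G,H\rangle<-t^2$, which forces $d(U-\mu G)>t$.

For instance, take $r=1$, $t^2=1/8$, any fixed $\mu\in(0,1]$, and $m=Kn$ with a large fixed $K$. Then \eqref{eq:rate} fails at some point of the ball with probability tending to $1$ as $n\to\infty$.
\end{example}

\begin{example}[A fixed start and the spectral start]\label{ex:div}
Let $r=1$, $X=e_1$ and $m=Kn$. Fix $\alpha\ge20$, $\mu>0$, a large $\alpha_y$ and then a large integer $K$. In this example the constants may depend on these four numbers. We show that, for large $n$, the iteration \eqref{eq:orig} diverges with probability at least $\exp(-Cn^{2/3})$, both from $e_1+e_2/3$ and from $U_0$, and that the error grows already at the first step. This contradicts \cite[Theorem 4.2]{HX} read for a single $U_k$, and it contradicts \cite[Corollary 4.3]{HX}.

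Use \eqref{eq:ybar}, \eqref{eq:chevet}, the bound $wy\le\alpha$, and Lemma~\ref{le:lower} with $M=uu^\T$. Outside an event of probability $Ce^{-cn}$, every $u\in\R^n$ satisfies
\begin{align*}
\langle G(u),u\rangle&=\Em[w(a^\T u)^4]-\Em[wy(a^\T u)^2]\\
&\ge\max\big\{2\norm u^4,\ w(a_1)(a_1^\T u)^4/m\big\}-C\norm u^2 .
\end{align*}
Also $\norm{u-\mu G(u)}\ge\mu\langle G(u),u\rangle/\norm u-\norm u$. By the first term of the maximum, the norm at least doubles at each step once it exceeds some constant $C_*\ge3$. By the second term, for large $n$ it exceeds $C_*$ after one step if
\begin{equation}\label{eq:bad}
d(u)\le1/2,\qquad y_1\le3\alpha_y,\qquad|a_1^\T u|\ge n^{1/3}.
\end{equation}
So it suffices to show that \eqref{eq:bad} has probability at least $\exp(-Cn^{2/3})$. For $u=e_1+e_2/3$ this is the Gaussian tail estimate for the second coordinate of $a_1$.

For $u=U_0$, consider the event
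\[
\mathcal B=\big\{\alpha_y\bar y<y_1\le3\alpha_y,\ \ d(U_0)\le1/2,\ \ \norm{PU_0}\ge c\big\}.
\]
Its first condition removes $a_1$ from $Y$. Hence $\mathcal B$, and $U_0$ on $\mathcal B$, are determined by the variables other than $Pa_1$. Given those variables, on $\mathcal B$ the variable $a_1^\T U_0$ is normal with variance at least $c^2$, and the tail estimate applies again.

It remains to bound $\PP(\mathcal B)$ below by a positive constant. The probability of the first condition has a positive limit, and the second holds with high probability by Theorem~\ref{th:init}. For the third, $YU_0=\lambda_1U_0$ gives $(e_1^\T U_0)PYe_1=P(\lambda_1I-Y)PU_0$. So, when $d(U_0)\le1/2$,
\[
\norm{PU_0}\ge\norm{PYe_1}\big/\big(2\norm Y\big).
\]
Here $\norm Y\le C$ with high probability. Given the first coordinates of the $a_i$, the vector $PYe_1$ is centered Gaussian with covariance $m^{-1}\Em[y^3\1_{\{y\le\alpha_y\bar y\}}]\,P$. Since $m=Kn$, its norm is bounded below with probability tending to $1$, as required.
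\end{example}

\begin{example}[The range of $\alpha_y$]\label{ex:init}
A large $\alpha_y$ fails for the reason given in \cite{TWF}. Take $X=e_1$ and $\alpha_y=m=Kn$ with $K$ fixed, so that nothing is truncated. As $n\to\infty$, we have $\lambda_1\ge\max_iy_i\norm{Pa_i}^2/m\to\infty$ and $e_1^\T Ye_1\to3$ in probability. Hence $(e_1^\T v_1)^2\le e_1^\T Ye_1/\lambda_1\to0$, and $d(U_0)\ge1-o(1)$.

The value $\alpha_y=C\sqrt{\log(c\kappa r)}$ also fails, whatever the constants. Take $X=(\sqrt{\sigma_1}e_1,\sqrt{\sigma_2}e_2)$ with $n\ge4$ and $\sigma_2$ small. As $m\to\infty$, $Y$ tends to $I+2XX^\T-D$, where $D=\E[y\1_{\{y>\alpha_y\}}aa^\T]$ is diagonal and $D_{33}=\cdots=D_{nn}$. As $\sigma_2\to0$, we have $D\to0$ and
\[
\sum_{j=1}^2\sigma_j(D_{jj}-D_{33})=\E\big[y(y-1)\1_{\{y>\alpha_y\}}\big]\ge\PP(g^2>2\alpha_y)=\sigma_2^{o(1)} .
\]
So $D_{11}-D_{33}\ge\sigma_2^{1/4}$ for small $\sigma_2$, uniformly in $n$. Since $\norm{U_0}^2=(\lambda_1-\lambda_3)/2$ tends to $\sigma_1-(D_{11}-D_{33})/2$, almost surely
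\[
\liminf_{m\to\infty}d(U_0)\ge\lim_{m\to\infty}\big(\norm X-\norm{U_0}\big)\ge\sigma_2^{1/4}/4>\sqrt{\sigma_2/8}.
\]
\end{example}

\section{Appendix}
\subsection{Proof of Theorem \ref{th:init}}
Let $\delta=1/(10\theta)=\sigma_r/(10\sqrt r)$ and $Y_t=\Em[y\1_{\{y\le t\}}aa^\T]$. On the event \eqref{eq:ybar}, $Y_{\alpha_y/2}\preceq Y\preceq Y_{2\alpha_y}$. For each of these two values of $t$, Lemma~\ref{le:cov} with $s=1$ and $b=\sqrt y\,\1_{\{y\le t\}}$ gives $\norm{Y_t-\mathbf EY_t}\le\delta$. Moreover $\E[yaa^\T]=I+2XX^\T$, and for unit vectors $v$, Cauchy--Schwarz and \eqref{eq:mom} give
\[
\E\big[y(a^\T v)^2\1_{\{y>t\}}\big]\le\sqrt{105\,\PP(y>t)}\le13e^{-t/8}\le\delta .
\]
The last step uses $\theta\le\kappa r^{3/2}$ and the lower bound on $\alpha_y$. Thus, with probability at least $1-6e^{-n}$,
\[
\norm{Y-I-2XX^\T}\le2\delta .
\]
By Weyl's inequality, $|\lambda_j-1|\le2\delta$ for $j>r$. Every eigenvalue of $Y-2U_0U_0^\T$ is one of these $\lambda_j$. Hence $\norm{Y-I-2U_0U_0^\T}\le2\delta$, and so $\norm{U_0U_0^\T-XX^\T}\le2\delta$.

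Finally, every $U\in\Rnr$ satisfies $2(\sqrt2-1)\sigma_r\,d(U)^2\le\normf{UU^\T-XX^\T}^2$, by \cite[Lemma 5.4]{Tu}. The matrix on the right has rank at most $2r$, so
\[
d(U_0)^2\le\frac{2r(2\delta)^2}{0.8\,\sigma_r}=\frac{\sigma_r}{10}.
\]
This proves the theorem.\qed

\subsection{Proof of Proposition \ref{pr:three}}\label{se:prop}
We work on the events \eqref{eq:ybar} and \eqref{eq:chevet}. Then $w\le e^{-y/(2\alpha)}$ and $wy\le ye^{-y/(2\alpha)}\le\alpha$. Also $\normf H^2\le\sigma_r/8\le1/8$.

(a) Since $p^2\le yq$, the bound \eqref{eq:mom} gives $\|R\|_{L^2}\le\sqrt3\,(2\normf H+\normf H^2)<1.5$. Hence $50\|R\|_{L^2}<\tau\bar y$. As $\alpha\bar y\ge19.8$, it follows that
\[
w\ge e^{-y/19.8}\,\1_{\{|R|\le50\|R\|_{L^2}\}} .
\]
Now apply Lemma~\ref{le:lower} with $M=UU^\T-XX^\T$.

(b) Put $b=e^{-y/(4\alpha)}X^\T a$. Then $\norm b^2\le\min\{y,\alpha\}$ and $wp^2\le(a^\T Hb)^2\le p^2$. Apply Lemma~\ref{le:cov} with $s=r$, $B=\alpha$ and $\delta=0.01\sigma_r$.

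(c) For $\normf W=1$, Cauchy--Schwarz gives
\[
\langle G(U),W\rangle^2=\big(\Em[wR\,\langle U^\T a,W^\T a\rangle]\big)^2\le\Em[wR^2]\cdot\Em\big[w\norm{U^\T a}^2\norm{W^\T a}^2\big].
\]
Since $\norm{U^\T a}^2=y+R\le2y+2q$, we have $w\norm{U^\T a}^2\le2\alpha+2\min\{\tau,q\}$. By \eqref{eq:chevet},
\[
\Em\norm{W^\T a}^2\le C,\qquad
\Em\big[q\norm{W^\T a}^2\big]\le\big(\Em q^2\cdot\Em\norm{W^\T a}^4\big)^{1/2}\le C\Big(1+\frac{n^2}m\Big)\normf H^2 .
\]
Therefore $\langle G(U),W\rangle^2\le CL(U)\,\Em[wR^2]$, and maximizing over $W$ gives (c).\qed

\begin{thebibliography}{99}
\bibitem{BLM} S. Boucheron, G. Lugosi and P. Massart, \emph{Concentration Inequalities}, Oxford University Press, 2013.
\bibitem{WF} E. J. Cand\`es, X. Li and M. Soltanolkotabi, Phase retrieval via Wirtinger flow: theory and algorithms, \emph{IEEE Trans. Inform. Theory} 61 (2015); arXiv:1407.1065.
\bibitem{TWF} Y. Chen and E. J. Cand\`es, Solving random quadratic systems of equations is nearly as easy as solving linear systems, \emph{Comm. Pure Appl. Math.} 70 (2017); arXiv:1505.05114.
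\bibitem{Cheng} P. Cheng, Quotient dynamics, effective curvature, and implicit bias in positive quadratic networks, arXiv:2607.25624.
\bibitem{HX} M. Huang and Z. Xu, Solving systems of quadratic equations via exponential-type gradient descent algorithm, arXiv:1806.00904; \emph{J. Comput. Math.} 38 (2020), 638--660.
\bibitem{Janson} S. Janson, \emph{Gaussian Hilbert Spaces}, Cambridge University Press, 1997.
\bibitem{KM} V. Koltchinskii and S. Mendelson, Bounding the smallest singular value of a random matrix without concentration, \emph{Int. Math. Res. Not.} (2015).
\bibitem{KRT} R. Kueng, H. Rauhut and U. Terstiege, Low rank matrix recovery from rank one measurements, \emph{Appl. Comput. Harmon. Anal.} 42 (2017); arXiv:1410.6913.
\bibitem{LMCC} Y. Li, C. Ma, Y. Chen and Y. Chi, Nonconvex matrix factorization from rank-one measurements, arXiv:1802.06286.
\bibitem{LCW} Z. Li, J.-F. Cai and K. Wei, Towards the optimal construction of a loss function without spurious local minima for solving quadratic equations, arXiv:1809.10520.
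\bibitem{LWW} K. Liu, Z. Wang and L. Wu, The local landscape of phase retrieval under limited samples, arXiv:2311.15221.
\bibitem{McRae} A. D. McRae, Phase retrieval and matrix sensing via benign and overparametrized nonconvex optimization, \emph{IEEE Trans. Inform. Theory} (2026); arXiv:2505.02636.
\bibitem{SWW} S. Sanghavi, R. Ward and C. D. White, The local convexity of solving systems of quadratic equations, arXiv:1506.07868.
\bibitem{SQW} J. Sun, Q. Qu and J. Wright, A geometric analysis of phase retrieval, \emph{Found. Comput. Math.} 18 (2018); arXiv:1602.06664.
\bibitem{Tu} S. Tu, R. Boczar, M. Simchowitz, M. Soltanolkotabi and B. Recht, Low-rank solutions of linear matrix equations via Procrustes flow, \emph{Proc. ICML}, 2016.
\bibitem{V} R. Vershynin, \emph{High-Dimensional Probability}, first edition, Cambridge University Press, 2018.
\end{thebibliography}

\end{document}
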